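# Monetary efficiency of tolls in multiclass network equilibrium problems with power delays

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network equilibrium, Multiclass, Tolls, Value of time, Approximation

## Abstract

We consider fixed-demand networks with arc delays $\ell_a+c_aX_a^p$, for a common power $p\ge1$, where all origin–destination pairs share one distribution of a positive, bounded value of time $\alpha$. Minimizing the monetary value of delay is then a nonconvex problem. We show that marginal-cost tolls, evaluated at a blended flow obtained by convex programming, come within the factor $\mathbb E[\alpha]/(\mathbb E[\alpha^{1/(p+1)}])^{p+1}$ of the minimum. For integer $p$ and every such distribution, no polynomial-time algorithm finds tolls that guarantee a smaller constant factor, unless P = NP. We also determine the exact worst case of the tolls that minimize total delay. It is strictly larger unless $\alpha$ is constant.

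## 1. Introduction

When all users of a congested network value time alike, marginal-cost tolls minimize both total delay and its monetary value (Beckmann et al. [1]). When the value of time (VOT) varies, these two objectives differ. Total delay can still be minimized by link tolls, as shown by Yang and Huang [2], Cole et al. [3], Fleischer et al. [4] and Karakostas and Kolliopoulos [5]. We call such tolls *time-optimal*. Marcotte and Zhu [6] studied them for a continuum of classes. They observed that the equilibrium conditions involve only the total flow $X$ and the VOT-weighted flow $\bar X$, and introduced the set $\bar\Omega$ of feasible pairs $(X,\bar X)$.

The monetary value of delay is also a function on $\bar\Omega$. Its minimizers are supported by tolls (Dial [7], Yang and Huang [2]), but it is not convex (Engelson and Lindberg [8]), so this does not yield an efficient way of finding them. Guo and Yang [9] asked how much money is lost by minimizing total delay instead. They bounded the loss by the ratio of the largest to the smallest VOT, which is infinite in the model of [6]. In a different setting, with atomic users and a single VOT, Paccagnan and Gairing [10] showed that tolls achieve the best approximation factor available in polynomial time.

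This work asks for the best monetary guarantee that efficiently computable tolls can offer to a given heterogeneous population. We answer the question for separable delays $\ell_a+c_aX_a^p$ with a common power $p\geq 1$, which include affine delays and the usual quartic ones. As in [6], demand is fixed and all origin–destination (OD) pairs share one bounded VOT distribution. The answer involves three means of the positive VOT $\alpha$:

$$
m=\mathbb E[\alpha],\qquad M=\big(\mathbb E[\alpha^{1/(p+1)}]\big)^{p+1},\qquad \mathbb E\Big[\min\Big\{\frac\alpha\kappa,\Big(\frac\alpha\kappa\Big)^{1/(p+1)}\Big\}\Big]=1, \tag{1}
$$

where the last equation defines $\kappa$. We prove the following.

- The worst-case loss factor of time-optimal tolls is exactly $m/\kappa$.
- A convex program over $\bar\Omega$ yields explicit nonnegative tolls with factor at most $m/M$. For integer $p$, the factor $m/M+\varepsilon$ is reached in polynomial time when the population has finitely many classes or a piecewise polynomial density, with rational data.
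- For integer $p$ and every population, no constant below $m/M$ can be guaranteed in polynomial time on multicommodity networks, unless P = NP.

The number $1-M/m$ is Atkinson's inequality index [11] of the VOT distribution, with aversion parameter $p/(p+1)$. For a VOT uniform on $[0,\alpha_{\max}]$, the factors are as follows.

| | $p=1$ | $p=4$ | $p\to\infty$ |
|---|---|---|---|
| Time-optimal tolls, $m/\kappa$ | $\approx1.277$ | $\approx1.896$ | $\infty$ |
| Tolls of Section 4, $m/M$ | $9/8$ | $\approx1.244$ | $e/2$ |

Section 2 sets up the model. Section 3 analyzes time-optimal tolls, Section 4 constructs the better tolls, and Section 5 proves the matching hardness result.

## 2. The monetary cost of a multiclass equilibrium

Consider a network with arc set $A$ and fixed OD demands. Let $\Omega$ be the polytope of arc flows obtained by routing these demands along simple paths. The delays are

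$$
F_a(X)=\ell_a+c_aX_a^p,\qquad \ell_a,c_a\ge0,\quad p\ge1.
$$

Total delay is $C(X)=\langle F(X),X\rangle$. To avoid a trivial case, we assume that its minimum $C^*$ over $\Omega$ is positive.

We index users by their rank $\rho\in(0,1)$ in the VOT distribution, as in the quantile formulations of Leurent [12] and Aguirre et al. [13]. A *population* is a nondecreasing function $\alpha:(0,1)\to(0,\alpha_{\max}]$. This covers both discrete classes and densities. Unless otherwise indicated, integrals are over all ranks.

An *assignment* is a measurable map $x:(0,1)\to\Omega$. The set of Marcotte and Zhu is

$$
\bar\Omega=\Big\{(X,\bar X)=\Big(\int x,\int\alpha x\Big):x\text{ an assignment}\Big\}.
$$

It is convex and compact, being a weak\*-continuous linear image of the set of assignments. We need no further property of it. In particular we do not use the polyhedrality asserted in [6, Lemma 3.1], which can fail: two parallel arcs with unit demand and $\alpha(\rho)=\rho$ give the region $X_1^2/2\le\bar X_1\le X_1-X_1^2/2$.

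An assignment $x$ is an *equilibrium* under the toll vector $T$ if, for almost every $\rho$,

$$
\langle\alpha(\rho)F(X)+T,\;x(\rho)-y\rangle\le0\qquad\forall y\in\Omega. \tag{2}
$$

Equivalently,

$$
\langle F(X),\bar X-\bar Y\rangle+\langle T,X-Y\rangle\le0\qquad\forall(Y,\bar Y)\in\bar\Omega. \tag{3}
$$

Since (3) is a continuous variational inequality on a compact convex set, an equilibrium always exists. Tolls are transfers, so the *monetary cost* of an assignment and its minimum are

$$
W(x)=\langle F(X),\bar X\rangle,\qquad W^*=\min_xW(x).
$$

The expectation that defines $\kappa$ in (1) decreases continuously and strictly from $\infty$ to $0$ as $\kappa$ grows, so $\kappa$ is well defined. If $\alpha$ is constant, the three means coincide. Otherwise there are users on both sides of $\kappa$, and hence $\int(\alpha/\kappa)^{1/(p+1)}>1$. Together with Jensen's inequality, this gives $\kappa<M<m$.

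The power $1/(p+1)$ comes from Hölder's inequality. For every assignment $y$ and arc $a$,

$$
\Big(\int\alpha^{1/(p+1)}y_a\Big)^{p+1}\le Y_a^p\,\bar Y_a. \tag{4}
$$

The next lemma shows that the resulting lower bound on cost is approached when users can be separated by VOT.

**Lemma 2.1.** *Out of a unit demand, let the users whose ranks lie in a measurable set $I$ be placed on $n$ parallel arcs with delays $(nX_a)^p$. As $n\to\infty$, this can be done at monetary cost at most $\big(\int_I\alpha^{1/(p+1)}\big)^{p+1}+o(1)$.*

**Proof.** Round $\alpha^{1/(p+1)}$ up to a multiple of $\delta>0$. This splits $I$ into finitely many classes, with masses $h_i>0$ and rounded values $u_i$. Put $s=\sum h_iu_i$, and spread class $i$ evenly over $\lfloor nh_iu_i/s\rfloor$ arcs of its own. Its delay tends to $(s/u_i)^p$. The limiting cost is therefore at most $\sum h_iu_i^{p+1}(s/u_i)^p=s^{p+1}$. Finally, $s\le\int_I\alpha^{1/(p+1)}+\delta$, and $\delta$ is arbitrary. $\square$

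## 3. The loss of time-optimal tolls

We first give the sharp answer, for our class of delays, to the question of Guo and Yang.

**Theorem 3.1.** *Fix a population and $p\ge1$.*

*(a) If the total flow of a toll equilibrium $x$ minimizes $C$, then $W(x)\le(m/\kappa)W^*$.*

*(b) For every $\varepsilon>0$ there is an acyclic network with one OD pair in which $C$ has a unique minimizer $X^*$, this flow is induced by tolls, and every assignment $x$ with total flow $X^*$ satisfies $W(x)\ge(m/\kappa-\varepsilon)W^*$.*

**Proof.** (a) The constant assignment equal to $X$ shows that $(X,mX)\in\bar\Omega$. Substituting this pair into (3) gives $W(x)\le mC^*$.

Let $\psi=\min\{\alpha/\kappa,(\alpha/\kappa)^{1/(p+1)}\}$, so that $\int\psi=1$. For any assignment $y$, the flow $Y'=\int\psi y$ belongs to $\Omega$. It satisfies $Y'_a\le\bar Y_a/\kappa$ and, by (4), $(Y'_a)^{p+1}\le Y_a^p\bar Y_a/\kappa$. Hence $C(Y')\le W(y)/\kappa$, and so

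$$
\kappa C^*\le W^*. \tag{5}
$$

This proves (a).

(b) We may assume that $\alpha$ is not constant. Put

$$
\gamma=\int_{\alpha>\kappa}(\alpha/\kappa)^{1/(p+1)},\qquad\text{so that}\qquad 1-\gamma=\int_{\alpha\le\kappa}\alpha/\kappa\quad\text{and}\quad0<\gamma<1.
$$

For large $N$, let $n=\lceil\gamma N\rceil<N$, and take an $N\times N$ array of disjoint arcs. The arc in row $i$ and column $j$ has delay $(NX_a)^p$ if $(i+j)\bmod N<n$, and constant delay $p+1$ otherwise. Thus every row and every column contains $n$ congestible arcs.

Join the origin to each arc of the first column, and each arc of the last column to the destination, by connectors of zero delay. Join each array arc to every arc of the next column by a connector whose delay is $0$ within a row and $1/N$ between different rows. The demand is one.

Let $X^*$ send $1/N$ along each row. Every array arc then has marginal cost $\partial C/\partial X_a=p+1$, so the rows are exactly the paths of least marginal cost. By convexity, $X^*$ minimizes $C$ and every minimizer uses only rows. As $C$ is strictly convex in the row flows, $X^*$ is unique. Large tolls on the connectors between different rows induce it.

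In any assignment $x$ with total flow $X^*$, almost all users have the same delay $n+(N-n)(p+1)$. Therefore

$$
W(x)/N\longrightarrow m\,[\gamma+(p+1)(1-\gamma)].
$$

For comparison, in each column place the users with $\alpha\le\kappa$ on an arc of constant delay, and place the others on the congestible arcs as in Lemma 2.1. The connectors make these choices compatible and cost at most $m$ in total. Since $(NX_a)^p=(N/n)^p(nX_a)^p$, we obtain

$$
\limsup_{N\to\infty}W^*/N\le\gamma^{-p}\kappa\gamma^{p+1}+(p+1)\kappa(1-\gamma)=\kappa\,[\gamma+(p+1)(1-\gamma)].
$$

Comparing the last two displays proves (b). $\square$

**Note:** Part (a) also holds when each $F_a$ is a nonnegative combination of powers $X_a^j$ with $0\le j\le p$. Indeed $\psi\le(\alpha/\kappa)^{1/(j+1)}$, and (4) holds with $j$ in place of $p$.

## 4. A convex formulation of the toll problem

With a pair $(X,\bar X)\in\bar\Omega$ we associate the *blended flow*

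$$
Z=\frac{pX+\bar X/m}{p+1}.
$$

It lies in $\Omega$, because $X$ and $\bar X/m$ do. The arithmetic–geometric mean inequality gives $X_a^p\bar X_a\le mZ_a^{p+1}$. This suggests replacing $W$ by a convex majorant and solving

$$
\text{BLEND:}\qquad\min_{(X,\bar X)\in\bar\Omega}\quad U=\langle\ell,\bar X\rangle+m\sum_{a\in A}c_aZ_a^{p+1}.
$$

We write $U(x)$ for the value at an assignment $x$. The proposed toll is the classical marginal-cost toll, evaluated at the blended flow:

$$
T_a=m\,Z_aF_a'(Z)=mp\,c_aZ_a^p. \tag{6}
$$

The partial gradients of $U$ with respect to $X$ and $\bar X$ are $T$ and $F(Z)$. Accordingly, define the *regret* of an assignment $x^\circ$, with blended flow $Z$ and toll (6), by

$$
\eta(\rho)=\max_{y\in\Omega}\,\langle\alpha(\rho)F(Z)+T,\;x^\circ(\rho)-y\rangle.
$$

Then $x^\circ$ solves BLEND if and only if $\eta=0$ almost everywhere.

A solution of BLEND need not be an equilibrium, since its users experience $F(X^\circ)$ rather than $F(Z)$. The first lemma shows that the equilibrium they actually reach costs no more than $U(x^\circ)$. Let $\Gamma=2\max_{X,Y\in\Omega}\langle F(X),Y\rangle$.

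**Lemma 4.1.** *Let $x^\circ$ be any assignment, with blended flow $Z$, toll $T$ given by (6), and regret $\eta$. Every equilibrium $x$ under $T$ satisfies*

$$
W(x)\le U(x^\circ)+mp\,E,\qquad\text{where }E=\int\min\{\eta/\alpha,\Gamma\}.
$$

**Proof.** Put $G=F(X)-F(Z)$. Take $y=x^\circ(\rho)$ in (2) and $y=x(\rho)$ in the definition of $\eta$. Adding the two inequalities gives $\alpha\langle G,x-x^\circ\rangle\le\eta$ almost everywhere. Also $\langle G,x-x^\circ\rangle\le\Gamma$. Hence

$$
\langle G,X-X^\circ\rangle\le E. \tag{7}
$$

The relation $\bar X^\circ+mpX^\circ=m(p+1)Z$ yields the identity

$$
\langle F(Z),\bar X^\circ\rangle+\langle T,X^\circ\rangle=U(x^\circ)+\langle T,Z\rangle. \tag{8}
$$

Apply (3) with $(Y,\bar Y)=(X^\circ,\bar X^\circ)$, then (8), and then (7):

$$
\begin{aligned}
W(x)-U(x^\circ)&\le\langle G,\bar X^\circ\rangle+\langle T,Z-X\rangle\\
&=m\langle G,(p+1)Z-pX^\circ\rangle+\langle T,Z-X\rangle\\
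&\le m\langle G,(p+1)Z-pX\rangle+\langle T,Z-X\rangle+mpE\\
&=m\sum_ac_a\big[(p+1)X_a^pZ_a-pX_a^{p+1}-Z_a^{p+1}\big]+mpE.
\end{aligned}
$$

Each bracket is nonpositive by the arithmetic–geometric mean inequality. $\square$

The majorant $U$ can be far above $W$ at a given assignment. The second lemma corrects this by reallocating routes among the users.

**Lemma 4.2.** *For every assignment $y$ there is an assignment $x$ with $U(x)\le(m/M)\,W(y)$.*

**Proof.** Introduce the weights

$$
z=(\alpha/M)^{1/(p+1)},\qquad\sigma=\frac{p+\alpha/m}{p+1}.
$$

Both have integral one, and the blended flow of an assignment $x$ is $\int\sigma x$.

List the vertices $v^1,\dots,v^N$ of $\Omega$ so that $L_i=\langle\ell,v^i\rangle$ is nonincreasing, and put $L_{N+1}=0$. Using a triangulation of $\Omega$, write $y=\sum_i\lambda_iv^i$ with measurable convex weights $\lambda_i(\rho)$. Let $\Lambda_i=\lambda_1+\dots+\lambda_i$, and define $0=\rho_0\le\rho_1\le\dots\le\rho_N=1$ by

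$$
\int_0^{\rho_i}\sigma=\int z\Lambda_i. \tag{9}
$$

Set $x=v^i$ on $(\rho_{i-1},\rho_i]$. Its blended flow is $Z=\int zy$, so (4) gives

$$
m\sum_ac_aZ_a^{p+1}\le\frac mM\sum_ac_aY_a^p\bar Y_a. \tag{10}
$$

To treat the free-flow delays, we claim that for each $i$,

$$
\int_0^{\rho_i}\alpha\le\frac mM\int\alpha\Lambda_i. \tag{11}
$$

Suppose first that $\rho_i\le\int\Lambda_i$. Since $\alpha$ is positive and nondecreasing and $0\le\Lambda_i\le1$, the left side is at most $\int\alpha\Lambda_i$. This suffices because $m\ge M$.

Suppose instead that $\rho_i>\int\Lambda_i$. Then (9) and the inequality $(p+1)z-p\le z^{p+1}$ give

$$
\frac1m\int_0^{\rho_i}\alpha=(p+1)\int z\Lambda_i-p\rho_i\le\int\big((p+1)z-p\big)\Lambda_i\le\frac1M\int\alpha\Lambda_i.
$$

This proves (11). Multiply (11) by $L_i-L_{i+1}\ge0$ and sum over $i$. The result is $\langle\ell,\bar X\rangle\le(m/M)\langle\ell,\bar Y\rangle$. Adding (10) completes the proof. $\square$

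Together, the two lemmas give the main guarantee.

**Theorem 4.1.** *For any population and $p\geq1$, let $T$ be the toll (6) at a solution of BLEND. Every equilibrium $x$ under $T$ satisfies*

$$
W(x)\le\min_{\bar\Omega}U\le\frac mM\,W^*.
$$

**Proof.** Apply Lemma 4.1 with $\eta=0$, and Lemma 4.2 to a minimizer of $W$. $\square$

We turn to computation. Call a population *explicit* if it consists of finitely many classes or has a piecewise polynomial density, with rational data in either case.

**Theorem 4.2.** *Fix an integer $p\ge1$ and an explicit population. Given a network with rational data and $\varepsilon\in(0,1)$, one can compute nonnegative tolls all of whose equilibria satisfy $W\le(m/M+\varepsilon)W^*$, in time polynomial in the encoding length $n$ of the network and in $1/\varepsilon$.*

**Proof.** We have $\Gamma\le2^{\mathrm{poly}(n)}$. Since $C^*>0$, some OD pair has no path of identically zero delay. In any flow, a share of at least $1/|A|$ of its demand therefore crosses some arc with $F_a\not\equiv0$. By (5), $W^*\ge2^{-\mathrm{poly}(n)}$. Call an error *negligible* if it can be brought below $2^{-t}$ with running time polynomial in $t$ as well.

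*Finitely many classes.* In arc–node variables for each class and OD pair, bounded by the demands, BLEND minimizes a convex polynomial over a polytope. The ellipsoid method [14] gives a feasible solution with negligible error. Deleting cycles does not increase $U$, and yields an assignment $x^\circ$.

The derivative of $U$ in the direction of the best responses that define $\eta$ equals $-\int\eta$. The second derivatives along that segment are at most $2^{\mathrm{poly}(n)}$. Near-optimality thus forces $\int\eta$, and hence the regret of each class, to be negligible. Lemmas 4.1 and 4.2 now give the result. The running time is also polynomial in the encoding length of the classes.

*A density, bounded by $B$.* Partition $[0,\alpha_{\max}]$ into $[0,\tau]$ and intervals whose endpoints have ratio at most $1+\delta$, where $\delta\le1$. Replace $\alpha$ on each cell by its conditional mean $\hat\alpha$. This preserves $m$ and, by Jensen's inequality, does not decrease $M$. Moreover $\hat\alpha\le(1+\delta)\alpha+\tau$.

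Compute $x^\circ$ for these finitely many classes. As it is constant on cells, it has the same $Z$, $T$ and $U$ for both populations. By Lemma 4.2 for $\hat\alpha$, up to a negligible error,

$$
U(x^\circ)\le(m/M)\big((1+\delta)W^*+\tau\Gamma\big).
$$

It remains to bound $E$ for the true population. Let $\theta(\beta)=\min_{y\in\Omega}\langle\beta F(Z)+T,y\rangle$. All costs are nonnegative, so $\theta(\alpha)\ge\alpha\,\theta(\alpha_{\max})/\alpha_{\max}$. By (8), $\int\theta(\alpha)\le(p+1)U(x^\circ)$. It follows that $\theta(\alpha_{\max})=O(U(x^\circ))$.

When $\alpha>\tau$, the costs of any flow under $\alpha$ and $\hat\alpha$ agree within the factor $1+\delta$. For these users, $\eta\le3\delta\,\theta(\alpha_{\max})$ up to a negligible error. Consequently, again up to a negligible error,

$$
E\le B\tau\Gamma+3\delta\,\theta(\alpha_{\max})\,B\ln(\alpha_{\max}/\tau).
$$

Choose $\tau=\varepsilon2^{-\mathrm{poly}(n)}$, and let $\delta$ be of order $\varepsilon/\ln(\alpha_{\max}/\tau)$ with a small enough constant. There are polynomially many cells, and Lemma 4.1 gives the claim. $\square$

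## 5. Optimality of the guarantee

We now construct networks in which it is NP-hard to tell whether users can be separated by VOT almost perfectly or hardly at all.

We start from the gap Label Cover problem. An instance is a biregular bipartite graph with sides $V$ and $V'$, together with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. A labeling gives each $u\in V$ a label $b_u\in\Sigma$ and each $v\in V'$ a label $b'_v\in\Sigma'$. It satisfies $uv$ if $\pi_{uv}(b_u)=b'_v$.

For every $\delta>0$, there are constant alphabets and constant degrees for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges. This is Raz's parallel repetition theorem [15] applied to Feige's regular form of 3SAT [16].

The first step of our reduction adapts the partition systems of [16], which are also used in [10]. Excluding unintended paths by large girth is a familiar device in routing; see Andrews and Zhang [17]. We need it in combination with expansion. Below, $\|\cdot\|$ is the $L^2$ norm for the uniform probability on a finite set.

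**Lemma 5.1.** *For every $\lambda>0$ there is an integer $d$ with the following property. For all $\chi$ and $g\geq2$, some simple graph $H$ of girth greater than $g$ is the edge-disjoint union of spanning $d$-regular graphs $H_1,\dots,H_\chi$ whose averaging operators have norm at most $\lambda$ on functions of mean zero.*

**Proof.** Take an even $d\ge4$ with $(2\sqrt{d-1}+1)/d\le\lambda$. Generate each $H_i$ from $d/2$ uniformly random permutations of $N$ points, all independent. By Friedman's theorem [18], the nontrivial adjacency eigenvalues of each $H_i$ are at most $2\sqrt{d-1}+1$ in absolute value, with probability tending to one as $N\to\infty$.

The union follows the same permutation model, with degree $\chi d$. Its numbers of cycles of lengths $1,\dots,g$ converge jointly to independent Poisson variables [19]. They therefore all vanish with probability bounded away from zero. For large $N$, both requirements hold simultaneously with positive probability. $\square$

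**Lemma 5.2.** *Fix integers $p\ge1$ and $q\ge2$, and a number $\theta>0$. For a sufficiently small constant $\delta$, a Label Cover instance can be transformed in polynomial time into an acyclic network with $\ell=0$ and total demand one, such that:*

*(a) If the instance is satisfiable, each OD pair has $q$ paths with the following property. Whenever all pairs split their demand among these paths in the same proportions $t_1,\dots,t_q$, the $i$th path has delay $(qt_i)^p$.*

*(b) If no labeling satisfies more than a fraction $\delta$ of the edges, then $\langle F(X),Y\rangle\ge1-p\theta^2$ for all $X,Y\in\Omega$.*

**Proof.** Choose $\delta\le\theta^2/(4q)$. We first build a system of strategies and resources, then remove its short cycles, and finally turn it into a network.

*Step 1: the base system.* The resources are the pairs $(v,\omega)$ with $v\in V'$ and $\omega:\Sigma'\to\{1,\dots,q\}$. Each $u\in V$ is a commodity with $S=q|\Sigma|$ strategies. Its strategy $(b,i)$ consists of the resources $(v,\omega)$ such that $v$ is adjacent to $u$ and $\omega(\pi_{uv}(b))=i$. Every strategy has the same constant size $L$, and every resource lies in the same constant number $D$ of strategies.

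Suppose that each commodity splits its demand among its strategies. Let $\xi(s)\in[0,S]$ be $S$ times the share given to strategy $s$. Define the *load* $r(e)$ of a resource $e$ as the average of $\xi$ over the strategies that contain $e$.

For $v\in V'$, choose a uniform neighbor $u$ and draw $(b,i)$ according to the shares of $u$. Let $w_v$ be the law of $(\pi_{uv}(b),i)$, and $w_v(b')$ its first marginal. Then

$$
r(v,\omega)=q\sum_{b'\in\Sigma'}w_v\big(b',\omega(b')\big). \tag{12}
$$

For uniform $\omega$, the summands are independent. Hence $r(v,\cdot)$ has mean one and variance at most $q\sum_{b'}w_v(b')^2$.

Now label each $u$ at random according to its shares, and each $v$ independently according to the marginal of $w_v$. The expected fraction of satisfied edges is the average over $v$ of $\sum_{b'}w_v(b')^2$. In case (b), every choice of shares thus satisfies

$$
\|r-1\|\le\sqrt{q\delta}\le\theta/2. \tag{13}
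$$

*Step 2: removing short cycles.* Color the incidences $(s,e)$, where $e\in s$, so that those at the same resource or at the same commodity receive different colors. A greedy coloring needs at most $\chi=SL+D$ colors. Take $d$ from Lemma 5.1 with $\lambda=\theta/(2S)$, put $J=LDd^2$, and fix a graph $H$ as in that lemma with girth greater than $2J$. This graph does not depend on the instance.

Make one copy of every commodity, strategy and resource for each vertex of $H$. The strategy copy $(s,j)$ belongs to the $j$th copy of its commodity. It contains the resource copy $(e,j')$ if $e\in s$ and $jj'$ is an edge of $H_i$, where $i$ is the color of $(s,e)$. Strategies now have size $Ld$, and each resource lies in $Dd$ of them.

Define loads as before. They lie in $[0,S]$ and have mean one. Given shares in the new system, average them over the copies, and let $\bar r$ be the resulting load in the base system. The function $r(e,\cdot)$ is the mean, over $s\ni e$, of an averaging operator applied to $\xi(s,\cdot)$. Therefore $\|r(e,\cdot)-\bar r(e)\|\le\lambda S=\theta/2$. In case (b), (13) now gives

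$$
\|r-1\|\le\theta\quad\text{for every choice of shares.} \tag{14}
$$

Consider the bipartite multigraph that joins each new commodity to the resources of its strategies, with one edge per incidence. It projects to $H$, and by the coloring, distinct edges at a common vertex project to distinct edges. Its cycles therefore project to closed nonbacktracking walks, so its girth exceeds $2J$. In particular, the strategies of any one commodity are pairwise disjoint.

*Step 3: the network.* A resource shares a strategy with fewer than $J$ other resources. We can thus assign resources greedily to layers $1,\dots,J$ so that no strategy meets a layer twice.

Represent the resources by disjoint arcs. Give each commodity its own origin and destination, with equal demands that sum to one. For each strategy, add connectors of zero delay that lead from its origin, through its resources in increasing order of layers, to its destination. The network is acyclic.

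We claim that the only paths of a commodity $k$ are its strategies. Let such a path visit the resources $e_1,\dots,e_t$, which are distinct and number at most $J$. Let its connectors belong to the commodities $k_0=k,k_1,\dots,k_t=k$. Then $k_0e_1k_1\cdots e_tk_t$ is a closed walk of length at most $2J$ that visits each $e_j$ once. If $k_{j-1}\ne k_j$, the rest of the walk joins these two vertices while avoiding $e_j$, which produces a cycle of length at most $2J$. So all connectors belong to $k$. Since the strategies of $k$ are disjoint, the connectors belong to a single strategy, as claimed.

If there are $N$ resources, the flow on resource $e$ is $X_e=Ld\,r(e)/N$. Give this arc the delay $r(e)^p/(Ld)$, which is a rational multiple of $X_e^p$. For flows $X,Y\in\Omega$ with loads $r,r'$, we then have

$$
\langle F(X),Y\rangle=\frac1N\sum_er(e)^p\,r'(e). \tag{15}
$$

In case (a), take a satisfying labeling, and let every copy of $u$ give the share $t_i$ to $(b_u,i)$. By (12), every copy of $(v,\omega)$ has load $qt_{\omega(b'_v)}$. The path $(b_u,i)$ therefore has delay $(qt_i)^p$.

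In case (b), substitute $r^p\ge1+p(r-1)$ into (15). As both loads have mean one, (14) gives

$$
\langle F(X),Y\rangle\ge1+\frac pN\sum_e(r(e)-1)(r'(e)-1)\ge1-p\theta^2.\qquad\square
$$

To pass from the hardness of $W^*$ to the hardness of finding tolls, we approximate the equilibrium that given tolls induce. This follows a principle used by Roughgarden [20].

**Theorem 5.1.** *Fix an integer $p\ge1$, any population, and a constant $1\le R<m/M$. On acyclic multicommodity networks with delays $c_aX_a^p$:*

*(a) It is NP-hard to approximate $W^*$ within the factor $R$.*

*(b) Unless P = NP, no polynomial-time algorithm always returns tolls that admit an equilibrium with $W\le RW^*$.*

**Proof.** Choose $\varepsilon>0$ with $R(M+\varepsilon)\le m-2\varepsilon$. By Lemma 2.1, there is a $q$ such that the population can be placed on $q$ parallel arcs with delays $(qX_a)^p$ at cost at most $M+\varepsilon$. Apply Lemma 5.2 with this $q$ and with $mp\theta^2\le\varepsilon$.

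Put $\phi(X)=\min_{Y\in\Omega}\langle F(X),Y\rangle$. Since $\bar X/m\in\Omega$, every assignment satisfies $W(x)\ge m\phi(X)$. A satisfiable instance gives $W^*\le M+\varepsilon$. An instance on the other side of the gap gives $m\phi(X)\ge m-\varepsilon$ for all $X\in\Omega$, and hence $W^*\ge m-\varepsilon$. This proves (a).

For (b), let $T$ be the output of such an algorithm, and let $x$ be an equilibrium with $W(x)\le RW^*$. Then $m\phi(X)\le m-2\varepsilon$ in the first case, and $m\phi(X)\ge m-\varepsilon$ in the second. It suffices to estimate $\phi(X)$ from $T$, in polynomial time, to an arbitrary constant accuracy.

Given a constant $\zeta\in(0,1)$, fix a positive step function $\hat\alpha$ with rational data such that $|\hat\alpha/\alpha-1|\le\zeta$ outside a set of measure $\zeta$. Over the assignments that are constant on its steps, minimize the convex function

$$
\sum_a\int_0^{\hat X_a}c_at^p\,dt+\int\langle T,\hat x\rangle/\hat\alpha.
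$$

As in Theorem 4.2, polynomial time suffices to obtain $\hat x$ with

$$
\langle F(\hat X)+T/\hat\alpha,\;\hat x-y\rangle\le\zeta\qquad\text{for all ranks and all }y\in\Omega.
$$

Take $y=x(\rho)$ and multiply by $\hat\alpha/\alpha$. Add (2), taken with $y=\hat x(\rho)$ and divided by $\alpha$. The tolls cancel, and outside the exceptional set we get

$$
\langle F(X)-(\hat\alpha/\alpha)F(\hat X),\;x-\hat x\rangle\le2\zeta.
$$

By (15), the pairing $\langle F(\cdot),\cdot\rangle$ takes values in $[0,S^p]$ on $\Omega\times\Omega$. Let $r$ and $\hat r$ be the loads of $X$ and $\hat X$. Integrating over all ranks gives

$$
\frac1N\sum_e|r(e)-\hat r(e)|^{p+1}\le\langle F(X)-F(\hat X),X-\hat X\rangle\le(2+3S^p)\zeta.
$$

Using (15) once more,

$$
|\phi(X)-\phi(\hat X)|\le\frac{pS^p}N\sum_e|r(e)-\hat r(e)|\le pS^p\big((2+3S^p)\zeta\big)^{1/(p+1)}.
$$

Since $S$ is constant, this is arbitrarily small for a suitable constant $\zeta$. Finally, $\phi(\hat X)$ is computed by shortest paths. $\square$

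## 6. Conclusion

For delays $\ell_a+c_aX_a^p$ with a common integer power, and an explicit population shared by all OD pairs, the polynomial-time approximation threshold for monetary cost is exactly $m/M$, unless P = NP. It is approached by ordinary link tolls obtained from a convex program over the total and VOT-weighted flows. Time-optimal tolls have a strictly worse guarantee for every heterogeneous population.

We have not determined the threshold for delays that mix several positive powers, for nonseparable delays, or for VOT distributions that depend on the OD pair. The hardness proof uses many OD pairs, so a better factor may be achievable when there is only one.
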